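# Interpolation and elementary determination in first-order modal and tense logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which normal modal and tense logics, with finitely many unary modalities, can be extended to a first-order logic with Craig interpolation. The extensions considered have identity, contain the valid formulas of their language, are closed under substitution, and stay conservative when the domain is assumed to exceed any given finite size. Their language is either the ordinary one or, over constant domains, any language with the global modality whose quantification over objects is first-order. Such an extension exists if and only if the propositional logic is determined by an elementary class of frames. The same holds for the implicational Beth property. Whenever an extension exists, one exists in first-order hybrid logic with definite descriptions. We also show that if the least quantified extension of a logic has either property, then the logic is elementarily determined, and hence canonical.

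## 1 Introduction

Interpolation is often lost when quantifiers are added to a modal logic. Fine (1979) showed that the theorems of Craig and Beth fail for quantified $\mathsf{S5}$ and for the constant-domain logics between $\mathsf K$ and $\mathsf{S5}$. A common response is to enrich the language. Fitting (2002) recovered interpolants for $\mathsf{S5}$ with propositional quantifiers. Areces, Blackburn, and Marx (2003) used hybrid operators to obtain interpolation over every class of frames definable in the bounded fragment, and Blackburn and Marx (2003) gave a constructive proof. Indrzejczak and Zawidzki (2023) carried that result over to a tense language with definite descriptions of objects and of times.

All these repairs concern first-order definable classes of frames. They say nothing about the tense logics of the integers or the reals. Nor do they cover $\mathsf{GL}$ and $\mathsf{Grz}$, which have interpolation at the propositional level. One might expect stronger machinery, such as fixed points or quantifiers over sets of times, to repair these logics too.

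In this paper we show that it cannot. We call a first-order logic with identity a *companion* of a normal logic $\Lambda$ if it contains $\Lambda$ and remains conservative over $\Lambda$ under each assumption "there are at least $m$ objects". Logics contain the valid formulas of their language and are closed under the usual rules, including substitution. No completeness with respect to frames is assumed. The language is the ordinary one, or any constant-domain extension of it which has the global modality and treats objects in a first-order way. Our main result (Theorem 12) is that the following are equivalent:

1. $\Lambda$ is determined by an elementary class of frames;
2. $\Lambda$ has a companion with Craig interpolation in the language of Indrzejczak and Zawidzki;
3. $\Lambda$ has a companion with the implicational Beth property;
4. some conservative extension of $\Lambda$ by finitely many normal modalities has a companion with Craig interpolation in the ordinary language.

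Thus, if any of these languages repairs a logic, then hybrid logic with tense descriptions does. Condition 1 is the hypothesis of the canonicity theorem of Fine (1975). It is strictly stronger than canonicity (Goldblatt, Hodkinson, and Venema, 2004), and Goldblatt (2016) characterises it through ultrapowers of canonical frames. Condition 4 characterises it without reference to frames for $\Lambda$.

The substance of the theorem is that definability forces condition 1. The earlier negative results we know concern particular systems. For instance, quantified $\mathsf{GL}$ lacks fixed points (Montagna, 1984), and Iwata and Kurahashi (2019) refuted interpolation for an infinitary extension of it. Ten Cate (2005) and ten Cate and Comer (2023) determine how much expressive power interpolation requires. Our question is for which logics any amount of expressive power over times is enough.

Several techniques are borrowed. Lemma 7 uses Fine's (1975) saturation argument. The trees in Theorem 8 adapt a method of Friedman (1973) and of Makowsky and Shelah (1979). Theorem 11 is related to the failure of Beth's theorem on finite structures (see Gurevich, 1984) and to the derivation of compactness from Robinson's property (see Väänänen, 2025).

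Section 2 fixes the terminology, and Section 3 contains the positive results, which are the easier half. In Section 4 we prove the negative result for logics satisfying a weak soundness condition. In Section 5 we show that, for companions, this condition follows from the Beth property itself. Section 6 collects the consequences, and we close with some open problems.

## 2 Preliminaries

Fix a finite set $I$. *Propositional formulas* are built from letters $p_0,p_1,\dots$ by $\bot,\neg,\wedge$, and $\Diamond_i$ for $i\in I$. We write $\Box^{\le n}\varphi$ for the conjunction of all formulas obtained by prefixing $\varphi$ with at most $n$ boxes. A *frame* is a structure $(\mathcal T,(\prec_i)_{i\in I})$, whose elements we call *times*. A *propositional model* $M$ is a frame with a valuation.

Throughout, $\Lambda$ is a consistent normal logic and $M_\Lambda$ is its canonical model. Tense logics are the case of two modalities $\mathsf F,\mathsf P$ with the axioms $p\to\mathsf{GP}p$ and $p\to\mathsf{HF}p$. A class of frames is *elementary* if it is defined by a set of first-order sentences. It *determines* $\Lambda$ if $\Lambda$ is the set of formulas valid in it. We say that $\Lambda$ is *elementarily determined* if some elementary class determines it.

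**Fact 1.**

(a) A class of frames closed under ultraproducts determines the same logic as the least elementary class containing it (Goldblatt, 2016, Theorem 2.1).

(b) Let $M^*$ be an ultrapower of $M_\Lambda$ modulo a non-principal ultrafilter on $\mathbb N$. Sending each point to the set of formulas true there is a bounded morphism from the frame of $M^*$ onto the canonical frame (Fine, 1975).

**Models.** A *model* $\mathcal N$ over $M$ assigns to each time $t$ a classical relational structure $\mathcal N_t$ with non-empty domain $D_t$, so that $s\prec_i t$ implies $D_s\subseteq D_t$. The nullary predicate letters are the propositional letters, and $M$ interprets them. Identity is true identity. The model has *constant domain* if all $D_t$ coincide.

For classical structures, possibly with distinguished tuples, $\equiv_r$ means that Duplicator wins the Ehrenfeucht–Fraïssé game of $r$ rounds. In a finite vocabulary this is agreement on formulas of quantifier rank at most $r$. It has finitely many classes, each of them definable. We use the same symbol for constant-domain models $\mathcal N,\mathcal N'$ over the same $M$. The game is then played on objects only, and the final position must be a partial isomorphism from $\mathcal N_t$ to $\mathcal N'_t$ for all $t$ at once.

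**Languages.** *Ordinary* formulas are built from atoms by $\bot,\neg,\wedge,\exists,\Diamond_i$. The ordinary language comes with or without identity and is evaluated in all models.

An *extended language* includes the ordinary language with identity and is evaluated in constant-domain models. It is closed under the ordinary operations, the global modality $\mathsf A$ ("at all times"), and substitution of ordinary formulas, possibly with parameters, for predicate letters. All of these have their usual semantics. Each formula depends on finitely many non-logical symbols and free variables. Finally, we require:

> **(R)** Every formula $\chi(\bar x)$ whose non-logical symbols are predicate letters has a *rank* $r$ with the following property. If $(\mathcal N,\bar a)\equiv_r(\mathcal N',\bar a')$ with respect to these letters, then $\chi(\bar a)$ and $\chi(\bar a')$ are true at the same times.

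Ordinary formulas satisfy (R). By induction, so do formulas that also use hybrid operators, Since and Until, or quantifiers and fixed points over sets of times, since only quantification over objects uses up rounds. Constants and nominals may be present in an extended language, but they do not occur in the formulas of Sections 4 and 5.

**Logics.** A *logic* in one of these languages is a set $L$ of formulas which contains the valid ones and is closed under modus ponens, necessitation, generalisation, and substitution. In the ordinary language these are the usual normal predicate modal logics, with necessity of distinctness if identity is present. The least ordinary logic containing $\Lambda$ is denoted by $\mathsf Q\Lambda$.

A logic $L$ has the *Craig property* if for every $\varphi\to\psi\in L$ there is $\chi$ with $\varphi\to\chi\in L$ and $\chi\to\psi\in L$, all of whose non-logical symbols and free variables are common to $\varphi$ and $\psi$.

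A sentence $\Delta(P)$ *implicitly defines* $P$ if, for a fresh $P'$,
$$\Delta(P)\wedge\Delta(P')\to\forall\bar x(P\bar x\leftrightarrow P'\bar x)\in L.$$
The logic has the (implicational) *Beth property* if in each such case $\Delta(P)\to\forall\bar x(P\bar x\leftrightarrow\chi(\bar x))\in L$ for some $\chi$ built from the symbols of $\Delta$ other than $P$. The Craig property implies the Beth property: interpolate $\Delta(P)\wedge P\bar x\to(\Delta(P')\to P'\bar x)$ and substitute $P$ for $P'$.

Let $\exists^{\ge m}$ say that there are at least $m$ objects. A logic $L$ with identity is a *companion* of $\Lambda$ if $\Lambda\subseteq L$ and, for all $m$ and all propositional $\varphi$,
$$\exists^{\ge m}\to\varphi\in L\quad\text{implies}\quad\varphi\in\Lambda .$$

**Example 1.** Let $L(\mathscr C)$ be the set of formulas, in a given language with identity, true in all constant-domain models on frames from $\mathscr C$. If $\mathscr C$ determines $\Lambda$, then $L(\mathscr C)$ is a companion of $\Lambda$, since any propositional countermodel can be given an infinite domain.

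**Example 2.** Plain conservativity would be too weak a requirement. The ordinary logic of $\mathsf{GL}$-frames with one-element domains is conservative over $\mathsf{GL}$. It inherits the Craig property from $\mathsf{GL}$, but only because its quantifiers are vacuous.

## 3 Tense Descriptions and Interpolation

A constant-domain model is also a classical structure with two sorts, times and objects, in which each predicate has an extra time argument. We call a language *expressively complete* over $\mathscr C$ if, over constant-domain models on frames from $\mathscr C$, it can be translated into two-sorted first-order logic and back. One time variable represents the time of evaluation. Apart from this variable, the translations must introduce no new non-logical symbols or free variables. The relations $\prec_i$ count as logical.

**Lemma 1.** *If $\mathscr C$ is elementary and the language is expressively complete over $\mathscr C$, then $L(\mathscr C)$ has the Craig property.*

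*Proof.* Let $\varphi\to\psi\in L(\mathscr C)$, and let $\varphi',\psi'$ be the translations. By compactness, $\theta\wedge\varphi'\to\psi'$ is classically valid for some frame sentence $\theta$ true in $\mathscr C$. Craig's theorem for many-sorted logic (Feferman, 1968) gives an interpolant, which we translate back. ⊣

Let $\mathsf{FOHL}_{\lambda,\iota}$ be the language of Indrzejczak and Zawidzki (2023), taken with the modalities $\Diamond_i$. It has rigid constants, nominals, predicate abstracts, and Russellian descriptions of objects. We need only the following constructs.

- A tense variable $\boldsymbol x$ is true exactly at the time assigned to it.
- $@_{\boldsymbol x}\varphi$ says that $\varphi$ holds at that time.
- ${\downarrow_{\boldsymbol x}}\varphi$ assigns the current time to $\boldsymbol x$ and evaluates $\varphi$.
- The *tense description* $\iota\boldsymbol x\varphi$ is true at $t$ if $t$ is the only time satisfying ${\downarrow_{\boldsymbol x}}\varphi$.

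**Proposition 2.** *$\mathsf{FOHL}_{\lambda,\iota}$ is an extended language, and in it $L(\mathscr C)$ has the Craig property for every elementary $\mathscr C$.*

*Proof.* All satisfaction clauses are first-order, which gives a translation into two-sorted logic and condition (R). For fresh $\boldsymbol x,\boldsymbol y$ put
$$\mathsf A\varphi:=\varphi\wedge{\downarrow_{\boldsymbol y}}\,\iota\boldsymbol x(\boldsymbol y\vee\neg\varphi).$$
The second conjunct holds at $t$ exactly if no time other than $t$ satisfies $\neg\varphi$, so this is the global modality.

The reverse translation is now the standard one (cf. Blackburn and Seligman, 1995). The atoms $P(\boldsymbol x,\bar y)$, $\boldsymbol x\prec_i\boldsymbol y$, and $\boldsymbol x=\boldsymbol y$ become $@_{\boldsymbol x}P\bar y$, $@_{\boldsymbol x}\Diamond_i\boldsymbol y$, and $@_{\boldsymbol x}\boldsymbol y$. The quantifier $\forall\boldsymbol x$ becomes $\mathsf A{\downarrow_{\boldsymbol x}}$, and the variable for the time of evaluation is bound by $\downarrow$. Lemma 1 applies. ⊣

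The hybrid machinery can be traded for further modalities, using a pairing function in the manner of Tarski and Givant (1987).

**Proposition 3.** *If $\Lambda$ is elementarily determined, then some conservative extension of $\Lambda$ by finitely many normal modalities has an ordinary companion with the Craig property.*

*Proof.* Start with an elementary class determining $\Lambda$. The frames consisting of infinitely many disjoint copies of one of its members determine $\Lambda$ and form a class closed under ultraproducts. By Fact 1(a), some elementary class $\mathscr C$ of infinite frames determines $\Lambda$.

Expand these frames in all possible ways by functions $h,g$ such that $t\mapsto(ht,gt)$ is a bijection from $\mathcal T$ to $\mathcal T^2$. Write $\langle\cdot,\cdot\rangle$ for its inverse and put $t_j=hg^jt$. We add modalities for $h$, $g$, and the following definable relations:

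- the converse $\breve g$ of $g$;
- the functions $d\colon t\mapsto\langle t,t\rangle$ and $e\colon\langle s,\langle s',t\rangle\rangle\mapsto\langle s,t\rangle$;
- the identity restricted to $\{t: a(t_0,t_1)\}$, for each atomic formula $a(\boldsymbol x_0,\boldsymbol x_1)$ in $=$, the $\prec_i$, and the graphs of $h$ and $g$.

The resulting class $\mathscr C^+$ is elementary, and its propositional logic is conservative over $\Lambda$.

Let $\xi(\boldsymbol x_0,\dots,\boldsymbol x_k)$ be a two-sorted formula, possibly with free object variables, from which the definable relations have been eliminated. We define an ordinary formula $\xi^\circ$ which is true at $t$ iff $\xi(t_0,\dots,t_k)$ holds. The translation commutes with connectives and object quantifiers, and
$$\begin{aligned}
P(\boldsymbol x_j,\bar y)^\circ&=\Diamond_g^j\Diamond_hP\bar y,\\
a(\boldsymbol x_j,\boldsymbol x_l)^\circ&=\Diamond_g^j\Diamond_e^{\,l-j-1}\Diamond_a\top\qquad(j<l),\\
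(\exists\boldsymbol y\,\zeta(\boldsymbol y,\boldsymbol x_0,\dots,\boldsymbol x_k))^\circ&=\Diamond_{\breve g}\,\zeta(\boldsymbol x_0,\boldsymbol x_1,\dots,\boldsymbol x_{k+1})^\circ .
\end{aligned}$$
The second clause covers all frame atoms, since $a$ may use its variables in either order or omit one. Now $\xi(\boldsymbol x_0)$ holds of $t$ iff $\Diamond_d\xi^\circ$ is true at $t$. So the ordinary language is expressively complete over $\mathscr C^+$, and Lemma 1 and Example 1 apply. ⊣

## 4 Neutral Logics

### 4.1 Templates

We do not know in advance that $\Lambda$ is Kripke complete. We therefore use models in which every predicate is described by finitely many propositional formulas.

Let $\tau$ be a finite set of predicate letters of positive arity. A *$\tau$-formula* is one whose non-logical symbols belong to $\tau$ or are propositional letters. A *$\tau$-template* $\mathfrak D$ is a non-empty set $D$ together with, for each $k$-ary $Y\in\tau$, a map $Y^{\mathfrak D}$ from $D^k$ to a finite set of propositional formulas. The model $M\otimes\mathfrak D$ over $M$ has constant domain $D$, and $Y\bar d$ holds at $t$ iff $M,t\models Y^{\mathfrak D}(\bar d)$. We identify classical structures with templates whose values are $\top$ and $\bot$.

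In games on templates Duplicator must preserve identity and the assigned formulas. Her winning strategies are then also winning on the corresponding models over any $M$.

An object is *idle* if every tuple containing it is assigned $\bot$. Two objects are *twins* if exchanging them is an automorphism. A template is *ample* if it has an idle object and every object has infinitely many twins.

**Lemma 4.** *For each ordinary $\tau$-formula $\xi(\bar x)$ and each $\tau$-template $\mathfrak D$ there are propositional formulas $\xi^{\mathfrak D}(\bar d)$, finitely many as $\bar d$ varies, such that for all $M$ and $t$,*
$$M\otimes\mathfrak D,t\models\xi(\bar d)\quad\text{iff}\quad M,t\models\xi^{\mathfrak D}(\bar d).$$

*Proof.* By induction on $\xi$. Identities become $\top$ or $\bot$, and the assignment commutes with connectives and modalities. For $\exists y\,\zeta$ take the disjunction of the finite set $\{\zeta^{\mathfrak D}(\bar d,d'):d'\in D\}$. ⊣

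A logic $L\supseteq\Lambda$ is *neutral over $\Lambda$* if the following holds. For every ample $\tau$-template $\mathfrak D$, every $\tau$-sentence $\kappa\in L$, and every $\Lambda$-consistent propositional $\gamma$, the sentence $\gamma\wedge\kappa$ is true at some time of some model $M\otimes\mathfrak D$.

**Lemma 5.** *The following logics are neutral over $\Lambda$:*

(a) *the logic, in any of our languages, of all models or of all constant-domain models on a class of frames determining $\Lambda$;*

(b) *$\mathsf Q\Lambda$, with or without identity and with or without the Barcan formulas.*

*Proof.* For (a), satisfy $\gamma$ on a frame from the class. For (b), take $M=M_\Lambda$. By Lemma 4, all ordinary substitution instances of members of $\Lambda$ are true throughout $M_\Lambda\otimes\mathfrak D$. So are the valid formulas and the Barcan formulas, and modus ponens, necessitation, and generalisation preserve this. ⊣

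### 4.2 Describing time in the object domain

Let $\varphi\in\Lambda$. Choose $\nu$ equivalent to $\neg\varphi$ and built from literals by $\wedge,\vee,\Diamond_i,\Box_i$, and let $n$ be its modal depth. Let $\mathrm{Sub}$ consist of the subformulas of $\nu$ and both literals of each of its letters.

Let $\sigma$ consist of binary letters $S_i$ $(i\in I)$ and $E$, and a unary letter $O$. We also use unary letters $N_0,\dots,N_n$ and $Q_\psi$ for $\psi\in\mathrm{Sub}$. Informally, the $S_i$ form a frame of dates, $N_kx$ says that $x$ is the present date with precision $k$, and the $Q_\psi$ record a refutation of $\varphi$ on the frame of dates.

Let $\alpha_0$ be the conjunction of the universal closures of the following formulas, for $k<n$ and $i\in I$:

- (A1) $N_{k+1}x\to N_kx$;
- (A2) $N_0x\wedge N_0y\to Exy$;
- (A3) $N_{k+1}x\wedge S_ixy\to\Diamond_iN_ky$;
- (A4) $N_{k+1}x\to\Box_i\exists y(S_ixy\wedge N_ky)$.

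Let $\beta_0$ be formed in the same way from the following formulas, with subscripts of $Q$ in $\mathrm{Sub}$:

- (B1) $Q_\psi x\to\Box_iQ_\psi x$;
- (B2) $Q_px\wedge Q_{\neg p}y\to\neg Exy$;
- (B3) $Q_{\psi\wedge\chi}x\to Q_\psi x\wedge Q_\chi x$ and $Q_{\psi\vee\chi}x\to Q_\psi x\vee Q_\chi x$;
- (B4) $Q_{\Diamond_i\psi}x\to\exists y(S_ixy\wedge Q_\psi y)$;
- (B5) $Q_{\Box_i\psi}x\wedge S_ixy\to Q_\psi y$.

We put
$$\alpha_\varphi:=\exists x(Ox\wedge N_nx)\wedge\Box^{\le n}\alpha_0,\qquad
\beta_\varphi:=\forall x(Ox\to Q_\nu x)\wedge\Box^{\le n}\beta_0 .$$
These sentences contain no identity and share only letters from $\sigma$. By inspection, adding idle objects to a template does not affect their truth.

**Lemma 6.** *Every logic containing $\Lambda$ contains $\neg(\alpha_\varphi\wedge\beta_\varphi)$.*

*Proof.* Let $\psi^*$ result from $\psi$ by substituting $\exists x(N_0x\wedge Q_px)$ for each letter $p$. The logic contains $\neg\nu^*$, so it suffices to show that $\alpha_\varphi\wedge\beta_\varphi\to\nu^*$ is valid. Let the antecedent hold at $t_0$ in any model. We prove the following by induction on $\psi\in\mathrm{Sub}$.

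> If $\psi$ has depth at most $k\le n$, the time $t$ is reachable from $t_0$ in at most $n-k$ steps, and $N_ka\wedge Q_\psi a$ holds at $t$ for some $a\in D_t$, then $\psi^*$ holds at $t$.

$\psi:=p$. By (A1) we have $N_0a$, so $a$ witnesses $p^*$.

$\psi:=\neg p$. A witness $b$ for $p^*$ would satisfy $Eba$ by (A1) and (A2), contrary to (B2).

Conjunctions and disjunctions follow from (B3).

$\psi:=\Diamond_i\chi$. By (B4) there is $b$ with $S_iab\wedge Q_\chi b$ at $t$. By (A3), $N_{k-1}b$ holds at some $s$ with $t\prec_is$. By (B1), so does $Q_\chi b$. Hence $\chi^*$ holds at $s$.

$\psi:=\Box_i\chi$. Let $t\prec_is$. By (A4) there is $b\in D_s$ with $S_iab\wedge N_{k-1}b$ at $s$. By (B1), $Q_\psi a$ holds at $s$. As $s$ is within $n$ steps of $t_0$, (B5) gives $Q_\chi b$ at $s$. Hence $\chi^*$ holds at $s$.

The first conjuncts of $\alpha_\varphi$ and $\beta_\varphi$ let us apply the claim to $\nu$, $n$, and $t_0$. ⊣

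**Lemma 7.** *If $\Lambda$ is not elementarily determined, then some $\varphi\in\Lambda$ has the following property. For every $r$ there are a time $w$ of $M_\Lambda$ and templates $\mathfrak A^1,\mathfrak A^0$ whose $\sigma$-reducts are $\equiv_r$-equivalent classical structures, such that*
$$M_\Lambda\otimes\mathfrak A^1,w\models\alpha_\varphi\qquad\text{and}\qquad M_\Lambda\otimes\mathfrak A^0,w\models\beta_\varphi .$$

*Proof.* Let $(W,(\prec_i))$ be the canonical frame. Let $\Gamma_m$ be a finite set of representatives, up to equivalence in all propositional models, of the formulas of depth at most $m$ in $p_0,\dots,p_m$. Write $s\sim_mt$ if $s$ and $t$ agree on $\Gamma_m$. The conjunction $\delta_m(s)$ of the members of $\Gamma_m$ true at $s$ defines the $\sim_m$-class of $s$. Considering the formula $\Diamond_i\delta_m(s')$, we obtain:
$$\text{if }s\sim_{m+1}t\text{ and }s\prec_is',\text{ then }t\prec_it'\text{ for some }t'\sim_ms'.\tag{1}$$

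Let $\mathfrak A_{m,w}$ be the $\sigma$-structure on $W$ which interprets $S_i$, $E$, and $O$ as $\prec_i$, $\sim_m$, and $\{w\}$. Expand it to a template by assigning $\delta_{m+k}(s)$ to $N_k(s)$. Over $M_\Lambda$ this template makes $\alpha_\varphi$ true at $w$: (A3) and (A4) follow from (1), and the rest is immediate.

Call a $\sigma$-structure *$\varphi$-refuting* if its frame $(S_i)_{i\in I}$ carries a valuation under which $E$-related points satisfy the same letters and $\varphi$ is false throughout $O$. Interpret each $Q_\psi$ as the truth set of $\psi$ under this valuation. The resulting classical structure makes $\beta_\varphi$ true at every time over every $M$.

Suppose that the conclusion of the lemma fails. Then for each $\varphi\in\Lambda$ there is $r$ such that no structure $\equiv_r$-equivalent to any $\mathfrak A_{m,w}$ is $\varphi$-refuting. These structures form a union of $\equiv_r$-classes, so one sentence defines them. Replace each atom $Ox$ in that sentence by $x=z$, for a fresh $z$, and quantify $z$ universally. The resulting sentence $\theta_\varphi$ has two properties:

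- it is true in $(W,(\prec_i),\sim_m)$ for every $m$;
- in each of its models, $\varphi$ is true everywhere under every valuation that respects $E$.

Let $\mathscr C$ consist of the frames that are images of some model of $\{\theta_\varphi:\varphi\in\Lambda\}$ under a surjective bounded morphism which identifies $E$-related points. A valuation on such a frame pulls back to one that respects $E$, so $\Lambda$ is valid in $\mathscr C$. The conditions on the model, the frame, and the map are first-order. Hence $\mathscr C$ is closed under ultraproducts, by Łoś's theorem.

Finally, take a non-principal ultraproduct of the structures $(M_\Lambda,\sim_m)$ for $m\in\mathbb N$. It is an ultrapower $M^*$ of $M_\Lambda$ equipped with a relation $E$, and it satisfies every $\theta_\varphi$. Each propositional formula is represented in all but finitely many $\Gamma_m$, so $E$-related points satisfy the same formulas. The map of Fact 1(b) therefore shows that the canonical frame belongs to $\mathscr C$. Thus $\mathscr C$ determines $\Lambda$, and $\Lambda$ is elementarily determined by Fact 1(a). ⊣

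### 4.3 An implicit definition

Lemmas 6 and 7 supply two incompatible conditions which no formula of bounded rank separates. To refute the Beth property we must hide their auxiliary letters inside the predicate being defined.

**Theorem 8.** *If a logic $L$, in any of our languages, is neutral over $\Lambda$ and has the Beth property, then $\Lambda$ is elementarily determined.*

*Proof.* Suppose not, and take $\varphi$ from Lemma 7. Let $\rho$ be the set of the letters $N_k$ and $Q_\psi$. We introduce unary letters $P,\mathit{Nd},C$, a $(k+1)$-ary letter $\hat Y$ for each $k$-ary $Y\in\sigma$, and a 4-ary letter $R_Z$ for each $Z\in\rho$. Let $\alpha_P(u)$ and $\beta_P(u)$ result from $\alpha_\varphi$ and $\beta_\varphi$ by the substitution
$$Y\bar x\mapsto\hat Y(u,\bar x),\qquad Zx\mapsto\exists c\,\exists v\,(R_Z(u,x,c,v)\wedge Pv\wedge Cc).\tag{2}$$
Put
$$\Delta(P):=\forall u\,\big[(Pu\to\mathit{Nd}\,u\wedge\alpha_P(u))\wedge(\mathit{Nd}\,u\wedge\neg Pu\to\beta_P(u))\big].$$
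Since $\alpha_\varphi$ and $\beta_\varphi$ share no letter from $\rho$, the formula $\neg(\alpha_P(u)\wedge\beta_{P'}(u))$ is a substitution instance of the formula in Lemma 6. The same is true with $P$ and $P'$ exchanged. Hence $\Delta(P)$ implicitly defines $P$, and
$$\kappa:=\Delta(P)\to\forall u(Pu\leftrightarrow\chi(u))$$
belongs to $L$ for some $\chi$ without $P$. Let $r$ be a rank of $\chi$. Take $w,\mathfrak A^1,\mathfrak A^0$ from Lemma 7, assigning $\bot$ to any uninterpreted letters of $\rho$. Let $\Sigma$ be the finite set of values that letters of $\rho$ take in these two templates.

*The template.* We grow two trees in which every node $u$ has a bit $e(u)$. The roots $o_0$ and $o_1$ have bits $0$ and $1$. For each $a$ in $\mathfrak A^{e(u)}$, the node $u$ has a *cell* $(u,a)$. For each such $a$, each $Z\in\rho$, and each $c\in\Sigma$, it also has a child $u\cdot(a,Z,c)$. The bit of this child is $1$ iff $\mathfrak A^{e(u)}$ assigns $c$ to $Z(a)$.

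The objects of the template $\mathfrak D_0$ are the nodes, the cells, the members of $\Sigma$, and one idle object. For $c\in\Sigma$, the value of $C(c)$ is the formula $c$ itself. The following atoms have the value $\top$:

- $\mathit{Nd}\,u$, for every node $u$;
- $Pu$, if $e(u)=1$;
- $\hat Y(u,(u,a_1),\dots,(u,a_k))$, if $Y\bar a$ holds in $\mathfrak A^{e(u)}$;
- $R_Z(u,(u,a),c,u\cdot(a,Z,c))$.

All other atoms have the value $\bot$.

At a node $u$, the formulas in (2) define a copy of $M_\Lambda\otimes\mathfrak A^{e(u)}$ on the cells of $u$, with all other objects idle. So, at $w$, the nodes with bit $1$ satisfy $\alpha_P$ and the nodes with bit $0$ satisfy $\beta_P$. Thus $M_\Lambda\otimes\mathfrak D_0,w\models\Delta(P)$.

*The game.* We claim that $(\mathfrak D_0,o_1)\equiv_r(\mathfrak D_0,o_0)$ when $P$ is ignored. Duplicator maintains a partial injection $f$ which fixes $\Sigma$ and the idle object and exchanges the roots. It sends nodes to nodes and cells to cells, and satisfies the following conditions.

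1. If $f$ is defined at $(u,a)$, then it is defined at $u$, and $f(u,a)=(fu,a')$ for some $a'$. For each $u$ in the domain of $f$, these pairs $(a,a')$ form a position from which she wins the remaining rounds of a *local game* between the $\sigma$-reducts of $\mathfrak A^{e(u)}$ and $\mathfrak A^{e(fu)}$.
2. If $f$ is defined at $u\cdot(a,Z,c)$, then it is defined at $(u,a)$, and its value at the child is $fu\cdot(a',Z,c)$.

These conditions are symmetric in $f$ and $f^{-1}$. When Spoiler chooses a node or a cell, Duplicator follows the path to it from the root. At each node on the path she extends $f$ to the required cell, using her local strategy, and then to the required child. This costs at most one move in each local game. A newly matched pair of nodes starts a new local game, which she wins because the two $\sigma$-reducts are $\equiv_r$-equivalent. The map remains injective. It preserves the $\hat Y$ by condition 1 and the $R_Z$ by condition 2, and it clearly preserves $\mathit{Nd}$ and $C$. This proves the claim.

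*The contradiction.* Let $\mathfrak D$ be the template on $D_0\times\mathbb N$ whose values are read from first coordinates. It is ample. Since $\Delta(P)$ has no identity, it remains true at $w$ over $M_\Lambda$. The claim remains true for $(o_1,0)$ and $(o_0,0)$, as Duplicator can copy second coordinates.

The formula $\gamma=\Delta(P)^{\mathfrak D}$ of Lemma 4 is true at $w$, so it is $\Lambda$-consistent. By neutrality, $\Delta(P)$ and $\kappa$ hold together at some time of some $M\otimes\mathfrak D$. There $\chi$ is true of $(o_1,0)$ and false of $(o_0,0)$, contrary to (R). ⊣

## 5 Arbitrary Companions

A companion need not be neutral. It may, for example, contain the scheme saying that every definable non-empty linear order has a last element. We now show that the Beth property rules out all failures of neutrality.

To treat both kinds of language together we use the following terms, relative to a sentence $\kappa$ and a time $t_0$.

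- *Ordinary language.* Let $r\ge1$ and $n$ bound the quantifier rank and the modal depth of $\kappa$. A time is *relevant* if it is reachable from $t_0$ in at most $n$ steps. A model $\mathcal N$ is *steady* if $(\mathcal N_s,\bar a)\equiv_{r-k}(\mathcal N_t,\bar a)$ for all relevant $s\prec_it$, all $k\le r$, and all $\bar a\in D_s^k$.
- *Extended language.* Let $r\ge1$ be a rank of $\kappa$. Every time is *relevant*, and $\mathcal N$ is *steady* if all $\mathcal N_t$ are equal.

**Lemma 9.** *Let $\kappa$ be a $\tau$-sentence, $\mathcal N$ a steady $\tau$-model over $M$, and $\mathfrak C$ a classical structure with $\mathcal N_{t_0}\equiv_r\mathfrak C$. Then $\kappa$ has the same truth value at $t_0$ in $\mathcal N$ and in $M\otimes\mathfrak C$.*

*Proof.* For an extended language this follows from (R).

For the ordinary language, let $\xi$ be a subformula occurring under $k$ quantifiers and $l$ modalities. Let $t$ be reachable in $l$ steps, and let $\bar a,\bar c$ be $k$-tuples with $(\mathcal N_t,\bar a)\equiv_{r-k}(\mathfrak C,\bar c)$. By induction on $\xi$, the formulas $\xi(\bar a)$ and $\xi(\bar c)$ have the same value at $t$ in the two models. A quantifier uses one round of the game. At a modality, steadiness carries the hypothesis to each successor. ⊣

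Write $\mathfrak C+Z$ for a classical structure $\mathfrak C$ with the members of a set $Z$ added as new idle objects. Playing separately on the two parts gives the following.

**Fact 2.** Let $Z$ and $Z'$ have at least $r$ elements each. Consider a position of length $k\le r$ between $\mathfrak C+Z$ and $\mathfrak C'+Z'$ which respects identity and the division into old and new objects. If its old part is winning for $r-k$ rounds between $\mathfrak C$ and $\mathfrak C'$, then the whole position is winning for $r-k$ rounds.

For finite structures with idle objects added, substitution alone gives what we need.

**Lemma 10.** *Let $L$ be a companion of $\Lambda$, $\mathfrak F$ a finite classical $\tau$-structure, $\mu\in L$ a $\tau$-sentence, and $\gamma$ a propositional formula. If $\gamma\wedge\mu$ is false at every time of every $M\otimes(\mathfrak F+\mathbb N)$, then $\neg\gamma\in\Lambda$.*

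*Proof.* Take a fresh variable $z_b$ for each element $b$ of $\mathfrak F$. Obtain $\mu'$ from $\mu$ by the substitution
$$Y\bar x\mapsto\bigvee_{\bar b\in Y^{\mathfrak F}}\ \bigwedge_jx_j=z_{b_j}.$$
Then $\forall\bar z\,\mu'\in L$. Choose $r$ for $\mu$ as above, and let $m=|\mathfrak F|+r$.

Suppose that $\exists^{\ge m}\wedge\gamma$ holds at a time $t_0$ of some model. In the ordinary case we may assume that $t_0$ generates the model. Give the variables $z_b$ distinct values in $D_{t_0}$. At each time the substituted formulas define a copy of $\mathfrak F$ on these values, together with at least $r$ idle objects. By Fact 2 and Lemma 9, $\mu'$ is false at $t_0$.

So $\forall\bar z\,\mu'\to(\exists^{\ge m}\to\neg\gamma)$ is valid. Hence $\exists^{\ge m}\to\neg\gamma\in L$, and $\neg\gamma\in\Lambda$. ⊣

**Theorem 11.** *Every companion of $\Lambda$ with the Beth property is neutral over $\Lambda$.*

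*Proof.* Let $L$ be such a companion. Let $\mathfrak D$ be an ample $\tau$-template, $\kappa\in L$ a $\tau$-sentence, and $\gamma$ a propositional formula. Assume that
$$\gamma\wedge\kappa\text{ is false at every time of every }M\otimes\mathfrak D.\tag{3}$$
We must show that $\neg\gamma\in\Lambda$. The plan is to write a definition such that the difference of any two distinct solutions would look like $\mathfrak D$, which (3) forbids.

We may assume that $\mathfrak D$ is classical. Otherwise, substitute $\bigvee_c(Y_c\bar x\wedge c)$ for $Y\bar x$, where $c$ ranges over the values of $Y^{\mathfrak D}$ other than $\bot$, and let $Y_c$ hold of the tuples with value $c$. This preserves ampleness, membership in $L$, and (3).

Choose $r$, and in the ordinary case $n$, for $\kappa$ as above. Let $\boxplus$ be $\Box^{\le n}$ in the ordinary case and $\mathsf A$ in the extended case. The stability of a letter $Y$ is expressed by the sentence $\mathrm{St}(Y)$, which in the two cases is
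$$\boxplus\forall\bar x\bigwedge_i\big((Y\bar x\to\Box_iY\bar x)\wedge(\neg Y\bar x\to\Box_i\neg Y\bar x)\big)\qquad\text{and}\qquad\forall\bar x(\mathsf AY\bar x\vee\mathsf A\neg Y\bar x).$$

*The definition.* Let $\Phi$ be a finite set of classical formulas in $\tau$ and identity, built by $\neg,\wedge,\exists$ with the variables $x_1,\dots,x_r$, and closed under subformulas. Choose it so that, for each $k\le r$, it contains an equivalent of every formula of quantifier rank at most $r-k$ with free variables among $x_1,\dots,x_k$.

We introduce an $r$-ary letter $H_\xi$ for each $\xi\in\Phi$, unary letters $U,\mathit{Mk},P$, and a binary letter $J$. Write $\bar x[j{:=}y]$ for the tuple $\bar x=x_1,\dots,x_r$ with $y$ in place $j$. Let $\Theta$ say that at least $r$ objects lie outside $U$ and that, for all $\bar x$ and $y$ in $U$:

- (H1) $H_\xi\bar x\leftrightarrow\xi$ for atomic $\xi$, $\ H_{\neg\xi}\bar x\leftrightarrow\neg H_\xi\bar x$, and $H_{\xi\wedge\zeta}\bar x\leftrightarrow H_\xi\bar x\wedge H_\zeta\bar x$;
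- (H2) $H_\xi\bar x[j{:=}y]\to H_{\exists x_j\xi}\bar x$;
- (H3) $H_{\exists x_j\xi}\bar x\to\exists z\,(H_\xi\bar x[j{:=}z]\wedge\bigvee_lJx_lz)$;
- (H4) $H_\xi\bar x$, for each sentence $\xi\in\Phi$ true in $\mathfrak D$.

Let $\Omega(P)$ be the conjunction of $\gamma$, the sentences $\mathrm{St}(Y)$ for $Y\in\tau\cup\{P\}\cup\{H_\xi:\xi\in\Phi\}$, and
$$\boxplus\big[\Theta\wedge\forall x\forall y(Jxy\to(Px\leftrightarrow Py))\wedge\forall x(\neg Ux\to(Px\leftrightarrow\mathit{Mk}\,x))\big].$$

*The definition is implicit.* Abbreviate $\neg(Px\leftrightarrow P'x)$ by $Xx$. Obtain $\kappa^X\in L$ from $\kappa$ by substituting $Y\bar y\wedge\bigwedge_jXy_j$ for $Y\bar y$, for each $Y\in\tau$. It suffices to show that
$$\Omega(P)\wedge\Omega(P')\wedge\exists x\,Xx\to\neg\kappa^X$$
is valid. Let the antecedent hold at $t_0$ in a model over $M$.

For relevant $t$, let $X_t$ be the extension of $X$, and let $\mathfrak X_t$ be the $\tau$-substructure on it. The set $X_t$ is non-empty, by stability. It is included in $U$, because $P$ and $P'$ both agree with $\mathit{Mk}$ outside $U$. It is closed under $J$, because $J$ respects both $P$ and $P'$.

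By induction on $\xi\in\Phi$, for all $\bar a\in X_t^r$,
$$H_\xi\bar a\text{ holds at }t\quad\text{iff}\quad\mathfrak X_t\models\xi(\bar a).\tag{4}$$
The atomic and Boolean cases follow from (H1). The quantifier case follows from (H2), (H3), and closure under $J$.

By (H4) and (4), $\mathfrak X_{t_0}\equiv_r\mathfrak D$. In the extended case all $\mathfrak X_t$ are equal. In the ordinary case, let $s\prec_it$ be relevant. Stability gives $X_s=X_t\cap D_s$. Together with (4), it also gives $(\mathfrak X_s,\bar a)\equiv_{r-k}(\mathfrak X_t,\bar a)$ for all $k\le r$ and $\bar a\in X_s^k$; here we pad $\bar a$ to length $r$ inside $X_s$.

At a relevant time $t$, the substituted formulas define the structure $\mathfrak X_t+(D_t\setminus X_t)$, whose second part has at least $r$ elements. By Fact 2 the model so defined is steady, and its structure at $t_0$ is $\equiv_r$-equivalent to $\mathfrak D+\mathbb N$. The latter is isomorphic to $\mathfrak D$, which already has infinitely many idle objects. By Lemma 9, $\kappa^X$ has the value at $t_0$ that $\kappa$ has in $M\otimes\mathfrak D$. Since $\gamma$ holds at $t_0$, this value is false by (3), as required.

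The Beth property now gives $\chi$ without $P$ such that
$$\mu:=\Omega(P)\to\forall x(Px\leftrightarrow\chi(x))$$
belongs to $L$. Let $q$ be a rank of $\chi$, and put $m=2^{q+1}$.

*A finite structure on which $\chi$ fails.* We choose pairwise disjoint finite sets $F_l^0,F_l^1\subseteq D$ for $l\le m$. Their union is *level* $l$. Each member of $F_l^0$ is paired with a twin in $F_l^1$, called its *partner*.

Level $0$ consists of two twins $b^0\in F^0_0$ and $b^1\in F^1_0$. Suppose that the levels up to $l<m$ have been chosen. Consider each $r$-tuple $\bar a$ from these levels and each $\exists x_j\xi\in\Phi$ which has, at $\bar a$ in $\mathfrak D$, a witness not occurring in $\bar a$. Take two unused twins of this witness and put them, as partners, into $F_{l+1}^0$ and $F_{l+1}^1$. Both are witnesses too, since the relevant transpositions fix $\bar a$.

Let $\mathfrak F$ be the substructure of $\mathfrak D$ on the union of the levels, expanded as follows:

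- $H_\xi\bar a$ holds iff $\mathfrak D\models\xi(\bar a)$;
- $U$ is the union of the levels below $m$;
- $P=\bigcup_lF_l^1$ and $\mathit{Mk}=F_m^1$;
- $J$ is the union of the identity and all the sets $F_l^e\times F_{l+1}^e$.

The structure $\mathfrak F+\mathbb N$ satisfies $\Theta$. For (H3), either a witness occurs in the tuple, or one lies in $F_{l+1}^e$, where $F_l^e$ contains a member of the tuple of greatest level. The other clauses are immediate. So $\Omega(P)$ holds in $M\otimes(\mathfrak F+\mathbb N)$ wherever $\gamma$ does.

We claim that $(\mathfrak F+\mathbb N,b^1)\equiv_q(\mathfrak F+\mathbb N,b^0)$ when $P$ is ignored. For $l<m$, let $\pi_l$ be the involution exchanging partners on all levels up to $l$. It comes from an automorphism of $\mathfrak D$, so it preserves $\tau$ and the $H_\xi$. It also preserves $U$ and $\mathit{Mk}$, and it preserves $J$ except between levels $l$ and $l+1$.

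Duplicator maintains numbers $l<l'\le m$, initially $0$ and $m$, such that:

- no chosen object has a level strictly between $l$ and $l'$;
- the position is contained in $\pi_l$;
- $l'-l\ge2^{j+1}$ when $j$ rounds remain.

If Spoiler plays on a level strictly between the two numbers, she first moves the nearer number to that level. In every case she then answers according to $\pi_l$. At the end no chosen object lies on level $l+1$, so she wins.

By (R), $\chi$ does not distinguish $b^1$ from $b^0$, although $P$ does. Hence $\gamma\wedge\mu$ is false at every time of every $M\otimes(\mathfrak F+\mathbb N)$. Lemma 10 gives $\neg\gamma\in\Lambda$. ⊣

## 6 The Characterisation

**Theorem 12.** *For every consistent normal logic $\Lambda$ with finitely many unary modalities, the following are equivalent:*

1. *$\Lambda$ is elementarily determined;*
2. *$\Lambda$ has a companion in $\mathsf{FOHL}_{\lambda,\iota}$ with the Craig property;*
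3. *$\Lambda$ has a companion with the Beth property, in the ordinary language with identity or in some extended language;*
4. *some conservative extension of $\Lambda$ by finitely many normal modalities has an ordinary companion with the Craig property.*

*Proof.* Proposition 2 and Example 1 give $1\Rightarrow2$. Since the Craig property implies the Beth property, $2\Rightarrow3$. Theorems 11 and 8 give $3\Rightarrow1$, and Proposition 3 gives $1\Rightarrow4$.

Assume 4. By $3\Rightarrow1$, an elementary class determines the extension. The reducts of its frames to the original modalities determine $\Lambda$ and form a class closed under ultraproducts. Fact 1(a) yields 1. ⊣

For the customary first-order extensions of $\Lambda$, identity is not needed.

**Corollary 13.** *Let $L$ be $\mathsf Q\Lambda$, with or without identity and the Barcan formulas, or the logic of a class of frames determining $\Lambda$ in any of our languages. If $L$ has the Craig or the Beth property, then $\Lambda$ is elementarily determined. In particular, $\Lambda$ is canonical and Kripke complete.*

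*Proof.* Combine Lemma 5, Theorem 8, and Fine's (1975) theorem that elementarily determined logics are canonical. ⊣

**Corollary 14.** *For each of the following logics, the Beth and Craig properties fail in all companions and in all the logics listed in Corollary 13:*

(a) *every Kripke incomplete logic;*

(b) *$\mathsf{GL}$, $\mathsf{Grz}$, and $\mathsf K$ with McKinsey's axiom $\Box\Diamond p\to\Diamond\Box p$;*

(c) *the canonical logics constructed by Goldblatt, Hodkinson, and Venema (2004);*

(d) *the tense logics of $(\mathbb N,<)$, $(\mathbb Z,<)$, and $(\mathbb R,<)$.*

*Proof.* We check that none of them is elementarily determined. This is trivial for (a), and for (c) it is the result of the cited paper. The logics in (b) are not canonical (Chagrov and Zakharyaschev, 1997; Goldblatt, 1991).

The fact is also known for (d), but we include an argument. Taking the supremum of the times satisfying $p$ shows that each of the three logics contains
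$$\mathsf Fp\wedge\mathsf{FG}\neg p\to\mathsf F(\mathsf{HF}p\wedge\mathsf G\neg p).\tag{5}$$
Suppose that an elementary class determines one of them. Its frames are transitive and non-branching in both directions, so distinct points of one connected component are comparable.

The formulas $c_0=\top$ and $c_{k+1}=p_k\wedge\mathsf G\neg p_k\wedge\mathsf Fc_k$ are consistent with the logic. Hence the class has frames with arbitrarily long chains of irreflexive points. By compactness and the Löwenheim–Skolem theorem, it has a countable frame with an increasing chain $(t_q)_{q\in\mathbb Q}$ of irreflexive points.

For irrational $x$, put $Y_x=\{s:s\prec t_q\text{ for some }q<x\}$. These sets are pairwise distinct, so one of them is not the set of predecessors of any point. Let $p$ be true exactly on that $Y_x$. Then $\mathsf Fp$ is also true exactly on $Y_x$, and the antecedent of (5) holds at $t_q$ for $q<x$. A later point satisfying $\mathsf{HF}p\wedge\mathsf G\neg p$ would have exactly $Y_x$ as its set of predecessors. So (5) fails, a contradiction. ⊣

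## 7 Conclusion

The hybrid interpolation theorems assume first-order frame conditions. Theorem 12 shows that, for companions, this restriction on the propositional logic is unavoidable. It also shows that the language of Indrzejczak and Zawidzki is as general a repair as any language satisfying our conditions. The source of its strength is the uniqueness clause in tense descriptions, which defines the global modality.

Some questions remain open. We used the implicational Beth property, and we make no claim about its variant for global consequence. Section 5 uses identity, so for identity-free logics we have the result only under neutrality. The converse of Corollary 13 fails, as quantified $\mathsf{S5}$ shows, and it would be useful to know which elementarily determined logics have an ordinary companion with interpolation without new modalities. Finally, our positive results are not constructive. We do not know whether every finitely axiomatisable, elementarily determined logic has a recursively axiomatisable companion with interpolation.

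## References

Areces, C., Blackburn, P., & Marx, M. (2003). Repairing the interpolation theorem in quantified modal logic. *Annals of Pure and Applied Logic, 124*, 287–299.

Blackburn, P., & Marx, M. (2003). Constructive interpolation in hybrid logic. *Journal of Symbolic Logic, 68*, 463–480.

Blackburn, P., & Seligman, J. (1995). Hybrid languages. *Journal of Logic, Language and Information, 4*, 251–272.

Chagrov, A., & Zakharyaschev, M. (1997). *Modal logic*. Oxford University Press.

Feferman, S. (1968). Lectures on proof theory. In *Proceedings of the Summer School in Logic, Leeds 1967* (pp. 1–107). Springer.

Fine, K. (1975). Some connections between elementary and modal logic. In *Proceedings of the Third Scandinavian Logic Symposium* (pp. 15–31). North-Holland.

Fine, K. (1979). Failures of the interpolation lemma in quantified modal logic. *Journal of Symbolic Logic, 44*, 201–206.

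Fitting, M. (2002). Interpolation for first order S5. *Journal of Symbolic Logic, 67*, 621–634.

Friedman, H. (1973). Beth's theorem in cardinality logics. *Israel Journal of Mathematics, 14*, 205–212.

Goldblatt, R. (1991). The McKinsey axiom is not canonical. *Journal of Symbolic Logic, 56*, 554–562.

Goldblatt, R. (2016). Fine's theorem on first-order complete modal logics. arXiv:1604.02196.

Goldblatt, R., Hodkinson, I., & Venema, Y. (2004). Erdős graphs resolve Fine's canonicity problem. *Bulletin of Symbolic Logic, 10*, 186–208.

Gurevich, Y. (1984). Toward logic tailored for computational complexity. In *Computation and proof theory* (pp. 175–216). Springer.

Indrzejczak, A., & Zawidzki, M. (2023). Definite descriptions and hybrid tense logic. *Synthese, 202*. Posted on arXiv in December 2024.

Iwata, S., & Kurahashi, T. (2019). Fixed-point properties for predicate modal logics. arXiv:1907.00306.

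Makowsky, J. A., & Shelah, S. (1979). The theorems of Beth and Craig in abstract model theory I. *Transactions of the American Mathematical Society, 256*, 215–239.

Montagna, F. (1984). The predicate modal logic of provability. *Notre Dame Journal of Formal Logic, 25*, 179–189.

Tarski, A., & Givant, S. (1987). *A formalization of set theory without variables*. American Mathematical Society.

ten Cate, B. (2005). Interpolation for extended modal languages. *Journal of Symbolic Logic, 70*, 223–234.

ten Cate, B., & Comer, J. (2023). Craig interpolation for decidable first-order fragments. arXiv:2310.08689.

Väänänen, J. (2025). Interpolation in model theory. arXiv:2507.19097.
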